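# Optimal $p$-Uniform Noise Exponents for the Weighted Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted randomized sparse Kaczmarz method with shrinkage parameter $\lambda$ samples each row with probability proportional to the $p$-th power of its absolute residual. Its known error bounds under noise of level $\delta$ blow up when the solution has a small nonzero entry. We show that for $\delta\le\lambda$, every solution and every $p\in[0,\infty]$, the noise term is at most $\lambda^{1/3}\delta^{2/3}$ for the inexact step and $\lambda^{3/4}\delta^{1/4}$ for the exact step, up to a factor polynomial in the dimensions and the condition number $\widetilde\kappa$. Neither exponent can be improved in a bound of this kind that is uniform in $p$. The examples showing this use $p=\infty$, or a finite $p$ that grows with $\lambda/\delta$. For uniform sampling with the inexact step, we prove that the noise term has order $\delta$. Strong residual weighting can therefore destroy a stability property of uniform sampling.

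## 1 Introduction

Consider a consistent linear system $Ax=b$, where $b\neq0$ and $A\in\mathbb R^{m\times n}$ has rows $a_1^T,\dots,a_m^T$ of unit length. The randomized Kaczmarz method (Strohmer and Vershynin, 2009) finds its least-norm solution using one row per step. The sparse Kaczmarz method (Lorenz et al., 2014) instead finds the solution $\hat x$ of

$$\min_x\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad Ax=b,$$

where $\lambda>0$. Suppose that only a noisy right-hand side $b^\delta$ is available. Starting from $x_0=x_0^*=0$, the method iterates

$$x_{k+1}^*=x_k^*-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x_{k+1}^*),\tag{1}$$

where $S_\lambda$ is soft shrinkage. Write $\rho_k=Ax_k-b^\delta$. The *inexact step* is $t_k=\rho_{k,i_k}$. The *exact step* chooses $t_k$ so that $\rho_{k+1,i_k}=0$.

Uniform sampling of $i_k$ gives the randomized sparse Kaczmarz method (RaSK). Zhang, Yuan, Wang and Zhang (2023) adopted the rule of Steinerberger (2021), which selects row $i$ with probability proportional to $|\rho_{k,i}|^p$. They called the resulting methods WRaSK (inexact step) and EWRaSK (exact step).

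Let $\widetilde\sigma_{\min}(A)$ be the least nonzero singular value over all column submatrices of $A$, and let $\widetilde\kappa=\sqrt m/\widetilde\sigma_{\min}(A)\ge1$. Let $|\hat x|_{\min}$ be the least nonzero $|\hat x_j|$. For $\|b^\delta-b\|_{p+2}\le\delta$, Theorem 2 of Zhang et al. (2023) bounds $\mathbb E\|x_k-\hat x\|_2$ by a geometrically decaying term plus a noise term. Apart from factors depending on $m,n,\widetilde\kappa$, the noise terms for the two steps are

$$\delta\Big(1+\frac{\lambda}{|\hat x|_{\min}}\Big)^{1/2}\qquad\text{and}\qquad\sqrt{\delta^2+\lambda\delta}\,\Big(1+\frac{\lambda}{|\hat x|_{\min}}\Big)^{1/2}.\tag{2}$$

The same dependence appears for uniform sampling in Schöpfer and Lorenz (2019). Related bounds for greedy and block variants are given by Yuan et al. (2021) and Tondji and Lorenz (2022). Without shrinkage the noise term has order $\delta$, both for random selection (Needell, 2010) and for greedy selection (Haddock and Needell, 2019).

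The solution $\hat x$ is a Lipschitz function of $b$, with a constant independent of $\lambda$. It is therefore reasonable to ask whether the additional factors in (2) belong to the method or only to its analysis. We find that the answer depends on both the sampling rule and the step. For $\delta\le\lambda$, uniformly over $\hat x$ and up to factors polynomial in $m,n,\widetilde\kappa$, we obtain the following.

| Method | Noise term (Theorem 1) | Lower bound |
|---|---|---|
| RaSK, inexact step | $\delta$ | $\delta$, already for $m=n=1$ |
| WRaSK, any $p$ | $\lambda^{1/3}\delta^{2/3}$ | $\lambda^\theta\delta^{1-\theta}$ for each $\theta<1/3$, for large $p$ (Theorem 2) |
| EWRaSK, any $p$ | $\lambda^{3/4}\delta^{1/4}$ | $\lambda^{3/4}\delta^{1/4}$, for large $p$ (Theorem 3) |

Thus the exponent $1/2$ in the first term of (2) can be lowered to $1/3$, and no further if the bound is to be uniform in $p$. For $p=0$ it can be lowered to $0$. The second term of (2) is attained up to an absolute constant by a $21\times8$ system, when $p$ is large.

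Section 2 collects basic tools. Section 3 states the upper and lower bounds, Section 4 discusses their scope, and Section 5 concludes. The three theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Convex analysis tools

The conjugate $f^*(u)=\frac12\|S_\lambda(u)\|_2^2$ has the $1$-Lipschitz gradient $S_\lambda$. As in Petra (2015), we view (1) as coordinate descent on

$$F(y)=f^*(A^Ty)-\langle b^\delta,y\rangle .$$

Indeed, $x_k^*=A^Ty_k$, where $y_0=0$ and $y_{k+1}=y_k-t_ke_{i_k}$. The function $F$ is convex, its gradient is $m$-Lipschitz, and $\nabla F(y_k)=\rho_k$. Since the rows have unit length, both steps satisfy

$$F(y_{k+1})\le F(y_k)-\tfrac12\rho_{k,i_k}^2.\tag{3}$$

We also use Theorems 1 and 3 of Barzilai, Shamir and Zamani (2025): for gradient descent with step $1/L$ on a convex function with $L$-Lipschitz gradient, the function values form a convex sequence and the gradient norms are nonincreasing.

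### 2.2 The Bregman distance

For $x=S_\lambda(x^*)$, the Bregman distance is

$$D_f^{x^*}(x,v)=f^*(x^*)-\langle x^*,v\rangle+f(v)\ge\tfrac12\|x-v\|_2^2 .$$

We abbreviate $D_k=D_f^{x_k^*}(x_k,\hat x)$, so that $D_0=f(\hat x)$. For $\tau>0$, put

$$\Lambda_\tau=1+\frac{\lambda}{\max\{|\hat x|_{\min},\tau\}},\qquad q_\tau=1-\frac1{16\widetilde\kappa^2\Lambda_\tau}.$$

The next lemma is a truncated version of the error bound of Schöpfer and Lorenz (2019). Its first part is a standard polyhedral argument (cf. Robinson, 1981).

**Lemma 1.** *If $x^*\in\mathcal R(A^T)$ and $x=S_\lambda(x^*)$, then*

$$\|x-\hat x\|_2\le\frac{\|Ax-b\|_2}{\widetilde\sigma_{\min}(A)},\qquad D_f^{x^*}(x,\hat x)\le2\Lambda_\tau\big(\|x-\hat x\|_2^2+n\tau^2\big).$$

*Proof.* For $c\in\mathcal R(A)$, let $x(c)$ minimize $f$ subject to $Ax=c$. These minimizers are exactly the points $S_\lambda(A^Ty)$.

Fix $\pi\in\{0,\pm1\}^n$ with support $J$. Consider the polyhedron of all $y$ with $\pi_j(A^Ty)_j\ge\lambda$ on $J$ and $|(A^Ty)_j|\le\lambda$ off $J$. There $S_\lambda(A^Ty)$ equals $A_J^Ty-\lambda\pi_J$ on $J$ and vanishes elsewhere, so its differences lie in $\mathcal R(A_J^T)$. Hence $x(\cdot)$ is $1/\widetilde\sigma_{\min}(A)$-Lipschitz on the image of this polyhedron under $y\mapsto AS_\lambda(A^Ty)$. These images are finitely many polyhedra covering $\mathcal R(A)$. Subdividing the segment from $b$ to $Ax$ proves the first inequality.

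Next write $x^*=x+\lambda\psi$ with $\psi\in\partial\|x\|_1$. Then

$$D_f^{x^*}(x,\hat x)=\tfrac12\|x-\hat x\|_2^2+\lambda\sum_j(|\hat x_j|-\psi_j\hat x_j).$$

The $j$-th summand is at most $2|\hat x_j|$, and it vanishes unless $0<|\hat x_j|\le|x_j-\hat x_j|$. In that case $|\hat x_j|\max\{|\hat x|_{\min},\tau\}\le(x_j-\hat x_j)^2+\tau^2$. This proves the second inequality. ∎

## 3 The weighted method with noisy data

From now on $p\in[0,\infty]$, the symbol $\|\cdot\|$ denotes the $\ell_{p+2}$ norm, and $\|b^\delta-b\|\le\delta$ with $\delta>0$. The case $p=0$ is uniform sampling. The case $p=\infty$ selects any row of largest absolute residual. If $\rho_k=0$, the iterate stays fixed. We write $\mathbb E_k$ for expectation conditional on the first $k$ steps.

### 3.1 The sampling rule

Let $G=\|\rho_k\|>0$ and $s=G^{p+1}/\sum_i|\rho_{k,i}|^p$, with $s=G/m$ for $p=0$ and $s=G$ for $p=\infty$. Hölder's inequality gives, for every $\xi\in\mathbb R^m$,

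$$\mathbb E_k\rho_{k,i_k}^2=sG\ge\frac{\|\rho_k\|_2^2}{m},\qquad\mathbb E_k|\rho_{k,i_k}\xi_{i_k}|\le s\|\xi\|,\qquad\frac Gm\le s\le G.\tag{4}$$

Call a step *$\chi$-greedy* if $|\rho_{k,i_k}|\ge(1-\chi)\|\rho_k\|_\infty$. A step fails to be $\chi$-greedy with probability at most $me^{-\chi p}$. So the first $k$ steps are all $\chi$-greedy with probability at least $1/2$ whenever

$$p\ge\chi^{-1}\log(2mk).\tag{5}$$

### 3.2 Upper bounds

We begin with a form of the usual one-step estimate. We prove it directly, because the proof in Zhang et al. (2023) forms the sampling weights from $b$ rather than $b^\delta$.

**Lemma 2.** *Let $\tau=\delta$ for the inexact step and $\tau=\bar\delta:=\sqrt{\delta^2+\lambda\delta}$ for the exact step. Then*

$$\mathbb E_kD_{k+1}\le D_k-\frac{\|Ax_k-b\|_2^2}{8m}+2n\tau^2,\tag{6}$$

$$\mathbb ED_k\le q_\tau^kD_0+3n\tau^2\min\{k,16\widetilde\kappa^2\Lambda_\tau\}.\tag{7}$$

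*Proof.* We have $D_k=F(y_k)+\langle b^\delta-b,y_k\rangle+f(\hat x)$. By (3),

$$D_{k+1}\le D_k-\tfrac12\rho_{k,i_k}^2+\delta|t_k|.$$

For the exact step, the identity $t_k=\langle a_{i_k},x_k^*-x_{k+1}^*\rangle$ gives $|t_k|\le|\rho_{k,i_k}|+2\lambda\sqrt n$. Now (6) follows from (4) and the inequalities $\delta|u|\le u^2/4+\delta^2$ and $\|\rho_k\|_2^2\ge\frac12\|Ax_k-b\|_2^2-m\delta^2$. By Lemma 1, (6) implies $\mathbb E_kD_{k+1}\le q_\tau D_k+3n\tau^2$, which gives (7). ∎

**Theorem 1 (Upper bounds).** *There is a number $C$, bounded by a fixed polynomial in $m,n,\widetilde\kappa$, such that the following hold for all $k\ge0$.*

*(a) For the inexact step and every $p\in[0,\infty]$,*

$$\mathbb E\|x_k-\hat x\|_2\le C\Big(q_\delta^{k/2}\sqrt{f(\hat x)}+\delta\Lambda_\delta^{1/3}\Big).$$

*(b) For the inexact step and $p=0$,*

$$\mathbb E\|x_k-\hat x\|_2\le C\Big(q_\delta^{k/2}\sqrt{f(\hat x)}+\delta\Big).$$

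*(c) For the exact step and every $p\in[0,\infty]$,*

$$\mathbb E\|x_k-\hat x\|_2\le C\Big(q_{\bar\delta}^{k/2}\sqrt{f(\hat x)}+\bar\delta\Lambda_{\bar\delta}^{1/2}\Big).$$

The proof is in Appendix A.

**Remark 1.** For $\delta\le\lambda$ and every $\hat x$, we have $\delta\Lambda_\delta^{1/3}\le2\lambda^{1/3}\delta^{2/3}$ and $\bar\delta\Lambda_{\bar\delta}^{1/2}\le2\lambda^{3/4}\delta^{1/4}$. Part (c) is the usual argument combined with the truncation in Lemma 1. Parts (a) and (b) need other arguments, since $D_k$ can be much larger than $\|x_k-\hat x\|_2^2$.

### 3.3 Lower bounds

**Theorem 2 (Inexact step).** *For every $\theta\in(0,1/3)$ there is a constant $C_\theta$ with the following property. Let $\lambda/\delta\ge C_\theta$ and $K\ge1$. Then there are a noisy system with unit rows and full column rank, and an index $k\ge K\lambda/\delta$, such that*

$$m,\ n,\ \widetilde\kappa\le C_\theta\log(\lambda/\delta),\qquad|\hat x|_{\min}\ge\delta,$$

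*and for every $p\in[C_\theta K\log(K\lambda/\delta),\infty]$ we have $\|b^\delta-b\|\le\delta$ and WRaSK satisfies*

$$\mathbb E\|x_k-\hat x\|_2\ge\lambda^\theta\delta^{1-\theta}.$$

*The dimensions and the solution $\hat x$ do not depend on $K$.*

**Theorem 3 (Exact step).** *For all sufficiently small $\delta/\lambda$ there are a positive integer $T_0$ and a noisy $21\times8$ system with unit rows such that*

$$\widetilde\sigma_{\min}(A)\ge\tfrac14,\qquad\|b^\delta-b\|_2\le\delta,\qquad\tfrac13\sqrt{\lambda\delta}\le|\hat x|_{\min}\le\sqrt{\lambda\delta},$$

*and the following holds. For every positive multiple $k$ of $T_0$, EWRaSK satisfies*

$$\|x_k-\hat x\|_2\ge0.3\,\lambda^{3/4}\delta^{1/4}$$

*surely if $p=\infty$, and with probability at least $1/2$ if $p\ge25\log(42k)$.*

These theorems are proved in Appendices B and C. Both examples use the standard initialization $x_0=x_0^*=0$.

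## 4 Some remarks about the bounds

### 4.1 The sense in which the exponents are optimal

Consider a bound for WRaSK of the form

$$\mathbb E\|x_k-\hat x\|_2\le\omega_k+C\delta(1+\lambda/\delta)^{\theta'},$$

valid for all finite $p$. Suppose that $C$ is polynomial in $m,n,\widetilde\kappa$, and that $\omega_k\to0$ at a rate depending only on $m,n,\lambda,\delta,\hat x$ and an upper bound for $\widetilde\kappa$. Letting first $K\to\infty$ and then $\lambda/\delta\to\infty$ in Theorem 2 forces $\theta'\ge1/3$. The same holds with $\lambda/|\hat x|_{\min}$ in place of $\lambda/\delta$, since $|\hat x|_{\min}\ge\delta$ in the example.

In Theorem 3 the second expression in (2) has order $\lambda^{3/4}\delta^{1/4}$. So that bound and Theorem 1(c) are both attained up to absolute constants.

We have not optimized the dependence on $m,n,\widetilde\kappa$, and we do not claim a better contraction factor than Zhang et al. (2023). The examples are overdetermined, and their solutions contain one very large entry, which only serves to control the first two steps.

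### 4.2 The effect of the parameter $p$

Take the system of Theorem 2 with $K$ large. At the index $k$, Theorem 1(b) bounds the expected error of RaSK by $\delta$ times a power of $\log(\lambda/\delta)$. The expected error of strongly weighted sampling is at least $\delta(\lambda/\delta)^\theta$. For $p=\infty$ the proof even gives $x_2=\hat x$: the method finds the true solution, and the noise later drives it away.

Repeating all rows equally often changes neither $\widetilde\kappa$ nor the law of the iterates. In both examples the noise entries are below $0.6\delta$, so their $\ell_{p+2}$ norm is at most $\delta$ when $p=m/40$ is large. Hence both lower bounds also occur, with more rows, for the value $p=m/40$ used in the experiments of Zhang et al. (2023).

### 4.3 The large errors are bursts

With $\tau$ as in Lemma 2, summing (6) gives

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\|x_j-\hat x\|_2^2\le16n\widetilde\kappa^2\tau^2 .$$

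The errors in Theorems 2 and 3 therefore occupy only a small fraction of the iterations in the long run. They limit guarantees for the last iterate, but not for averages.

## 5 Conclusion

Among bounds that are uniform in $p$ and $\hat x$ and polynomial in $m,n,\widetilde\kappa$, the optimal exponent of the noise level is $2/3$ for WRaSK and $1/4$ for EWRaSK. For RaSK with the inexact step it is $1$. We have not determined the optimal exponents for a fixed $0<p<\infty$. Also, Theorem 2 produces an arbitrarily late burst by varying the system. Whether bursts of that size can recur forever in one system, as they do in Theorem 3, remains open.

## Appendix A. Proof of Theorem 1

Here $c$ denotes absolute constants and $C$ denotes polynomials in $m,n,\widetilde\kappa$.

### A.1 A cubic potential

We integrate the Bregman distances to all residual tubes around the solution set. The balance between descent and path length behind this potential is inspired by DeVore and Temlyakov (1996). Put $M=160m$, $R_k=\|Ax_k-b\|$ and

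$$X_k(g)=\min\{D_f^{x_k^*}(x_k,v):\|Av-b\|\le g\},\qquad V_k=\int_0^\infty\big(X_k(g)-Mg^2\big)_+\,dg.$$

**Lemma 3.** *For the inexact step and every $p\in[0,\infty]$,*

$$R_k^3\le cm^2V_k,\qquad V_k\le R_kD_k,\qquad\mathbb E_kV_{k+1}\le V_k+2\delta R_k^2+605\delta^3.$$

*Proof.* We drop the index $k$ where possible and put $Y(g)=X(g)-Mg^2$. The function $X$ is convex and nonincreasing, is at most $D_k$, and vanishes for $g\ge R$. This gives $V\le RD_k$.

Since $\|Au\|\le\sqrt m\|u\|_2$, we have $X(g)\ge(R-g)^2/(2m)$ for $g\le R$. Thus $Y(g)\ge7R^2/(32m)$ for $g\le R/(4\sqrt{mM})$, which gives $R^3\le cm^2V$.

For the last claim, let $i=i_k$ and $t=\rho_{k,i}$. Let $v$ attain $X(g)$ and put $\xi=Av-b^\delta$, so that $\|\xi\|\le g+\delta$. The smoothness of $f^*$ and the identity $\langle a_i,x_k-v\rangle=t-\xi_i$ yield

$$0\le X_{k+1}(g)\le X(g)+\zeta(g),\qquad\zeta(g):=t\xi_i-\tfrac12t^2\le\tfrac12(g+\delta)^2.\tag{8}$$

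Also $|t|\le G\le R+\delta$. For $g\ge\max\{R,10\delta\}$ we have $v=x_k$, and hence $X_{k+1}(g)\le t^2/2\le Mg^2$. Such $g$ do not contribute to $V_{k+1}$.

If $R\le10\delta$, then (8) gives $V_{k+1}\le V+10\delta(11\delta)^2/2=V+605\delta^3$.

Now let $R>10\delta$. Then $0.9R\le G\le1.1R$, and only $g\in[0,R]$ matter. Let $\gamma\in(0,R)$ be the unique zero of $Y$.

*Case 1: $\gamma\ge R/2$.* On $[0,R]$ we have $|\zeta|\le2R^2$, and therefore

$$(Y+\zeta)_+\le Y_++\zeta\,\mathbf 1_{\{Y>0\}}+2R^2\,\mathbf 1_{\{|Y|\le2R^2\}}.$$

Convexity of $X$, with $X(\gamma)=M\gamma^2$ and $X(R)=0$, gives $|Y(g)|\ge M\gamma^2|g-\gamma|/(R-\gamma)$ on $[0,R]$. So the part of $[0,R]$ where $|Y|\le2R^2$ has length at most $16(R-\gamma)/M$. By (4), $\mathbb E_k\zeta(g)\le s(g+\delta-G/2)$. Integrating, we obtain

$$\mathbb E_kV_{k+1}-V\le\frac{s\gamma}2(\gamma+2\delta-G)+\frac{R^2(R-\gamma)}{5m}.$$

Since $G\ge R-\delta$ and $s\gamma/2\ge R^2/(5m)$, the right side is at most $\frac32s\gamma\delta\le2\delta R^2$.

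*Case 2: $\gamma<R/2$.* For $g<\gamma$, put $\omega=Y(g)/X(g)\in[1-g^2/\gamma^2,1]$. If $\zeta\le0$, then $Y+\omega\zeta=\omega(X+\zeta)$ is nonnegative by (8) and is at least $Y+\zeta$. For either sign of $\zeta$, it follows that

$$(Y+\zeta)_+\le Y+|t\xi_i|-\tfrac12(1-g^2/\gamma^2)t^2.$$

For $g>\gamma$ we have $(Y+\zeta)_+\le|t\xi_i|$. Moreover, $Y\le-M(g^2-\gamma^2)$ and $\zeta\le g^2+\delta^2$. So this positive part vanishes unless

$$g^2\le\gamma_1^2:=\frac{M\gamma^2+\delta^2}{M-1}.$$

Integrating and using (4),

$$\mathbb E_kV_{k+1}-V\le s\big(\tfrac12\gamma_1^2+\delta R-\tfrac13G\gamma\big).$$

Here $\gamma_1^2/2\le0.51\gamma^2+\delta^2$ and $G\gamma/3\ge0.6\gamma^2$. Hence the right side is at most $s(\delta^2+\delta R)\le2\delta R^2$. ∎

### A.2 The last iterate under uniform sampling

We compare averages over shrinking windows, an idea used for stochastic gradient descent by Shamir and Zhang (2013).

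**Lemma 4.** *For the inexact step, $p=0$ and integers $0\le w\le k$,*

$$\mathbb E\|\rho_k\|_2^2\le\frac{cm}{w+1}\sum_{l=k-w}^k\mathbb E\|\rho_l\|_2^2.$$

*Proof.* Let $u_l=\mathbb EF(y_l)$. By (3) and convexity,

$$\frac1{2m}\mathbb E\|\rho_l\|_2^2\le u_l-u_{l+1}\le\frac1m\mathbb E\|\rho_l\|_2^2.\tag{9}$$

Put $k'=k+1$ and

$$I_T(u)=\frac2{T(T+1)}\sum_{i=1}^T(u_{k'-i}-u_{k'}).$$

We claim that for integers $m\le T\le k'/4$,

$$I_T(u)\le I_{2T}(u)+c\sqrt{m/T}\,I_{4T}(u).\tag{10}$$

Let $j=k'-2T$. Start gradient descent at $\bar y_j=y_j$, with $\bar y_{l+1}=\bar y_l-\bar\rho_l/m$ and $\bar\rho_l=\nabla F(\bar y_l)$. Put

$$\bar u_l=\mathbb EF(\bar y_l),\quad d_l=y_l-\bar y_l,\quad\Delta=u_j-u_{k'},\quad\bar\Delta=\bar u_j-\bar u_{k'}.$$

Until (10) is proved, sums run over $j\le l<k'$. By Section 2.1, $\bar u$ is convex, and so $I_T(\bar u)\le I_{2T}(\bar u)$. The descent lemma gives $\sum\mathbb E\|\bar\rho_l\|_2^2\le2m\bar\Delta$. Since the gradient norms are nonincreasing, $\mathbb E\|\bar\rho_{k'}\|_2^2\le m\bar\Delta/T$.

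We have $\mathbb E_ly_{l+1}=y_l-\rho_l/m$. Cocoercivity of $\nabla F$ therefore gives

$$\mathbb E_l\|d_{l+1}\|_2^2\le\|d_l\|_2^2-\tfrac1m\langle\rho_l-\bar\rho_l,d_l\rangle+\tfrac1m\|\rho_l\|_2^2,$$

and the inner product is nonnegative. By (9), it follows that $\mathbb E\|d_l\|_2^2\le2\Delta$ for $j\le l\le k'$, and that $\sum\mathbb E\langle\rho_l-\bar\rho_l,d_l\rangle\le2m\Delta$. From

$$\langle\bar\rho_l,d_l\rangle\le F(y_l)-F(\bar y_l)\le\langle\rho_l,d_l\rangle$$

and the Cauchy–Schwarz inequality, we deduce

$$\sum|u_l-\bar u_l|\le2m\Delta+\sqrt{8mT\Delta\bar\Delta},\qquad\bar u_{k'}-u_{k'}\le\sqrt{2m\Delta\bar\Delta/T}.\tag{11}$$

For the $T$ indices $j+T\le l<k'$, convexity of $\bar u$ gives $u_l-\bar u_l\ge\bar\Delta/2-\Delta$. Together with (11) and $T\ge m$, this implies $\bar\Delta\le44\Delta$.

The coefficients of the linear functional $I_T-I_{2T}$ have modulus at most $2/T^2$ at indices below $k'$. Its coefficient at $k'$ lies in $[-2/T,0]$. Hence (11) gives

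$$(I_T-I_{2T})(u)\le(I_T-I_{2T})(u-\bar u)\le c\sqrt{m/T}\,\Delta/T.$$

Monotonicity of $u$ gives $I_{4T}(u)\ge\Delta/(4T)$. This proves (10).

The lemma is trivial if $w+1<2m$. Otherwise, let $T'$ be the largest number of the form $2^im$ with $2T'\le w+1$. By (10), the numbers $J_T=\max\{I_T(u),I_{2T}(u)\}$ satisfy $J_T\le(1+c\sqrt{m/T})J_{2T}$ for $T=m,2m,\dots,T'/2$. The product of these factors is bounded by an absolute constant. Thus

$$\frac{2(u_k-u_{k+1})}{m+1}\le I_m(u)\le cJ_{T'}\le\frac c{w+1}(u_{k-w}-u_{k+1}),$$

and (9) completes the proof. ∎

### A.3 Completion of the proof

Part (c) follows from (7) and $\|x_k-\hat x\|_2^2\le2D_k$.

For (a) and (b), put

$$w=\min\{k,\lfloor16\widetilde\kappa^2\Lambda_\delta\rfloor\},\qquad\mathcal D=q_\delta^kD_0+(w+1)\delta^2.$$

Since $q_\delta^{-w}\le3$, Lemma 2 gives

$$\max_{k-w\le j\le k}\mathbb ED_j\le C\mathcal D,\qquad\sum_{j=k-w}^k\mathbb E\|Ax_j-b\|_2^2\le C\mathcal D.\tag{12}$$

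For $p=0$, Lemmas 1 and 4 now give $\mathbb E\|x_k-\hat x\|_2^2\le C\mathcal D/(w+1)$. This proves (b).

For general $p$, use (12) to choose $j\in[k-w,k]$ with $\mathbb ER_j^2\le C\mathcal D/(w+1)$. Lemma 3 yields

$$\mathbb E_jR_k^3\le C\Big(R_jD_j+\delta\sum_{l=j}^{k-1}(\mathbb E_jR_l^2+\delta^2)\Big).$$

Take cube roots and then expectations. By the inequalities of Jensen and Hölder,

$$\mathbb ER_k\le C\Big((\mathbb ER_j^2)^{1/6}(\mathbb ED_j)^{1/3}+(\delta\mathcal D)^{1/3}\Big)\le\frac{C\mathcal D^{1/2}}{(w+1)^{1/6}},$$

where the last step uses $\delta^2\le\mathcal D/(w+1)$. The right side is at most $C\big(q_\delta^{k/2}\sqrt{D_0}+\delta(w+1)^{1/3}\big)$. Lemma 1 now gives (a). ∎

## Appendix B. Proof of Theorem 2

In both examples we prescribe a trajectory and verify that it wins all residual comparisons. This strategy is familiar from lower bounds for matching pursuit; see Klusowski and Siegel (2023) and the references there.

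### B.1 Initialization and conditioning

A *core system* has unit rows in $\mathbb R^{n_0}$, a designated noise-free solution $x^\circ\ne0$, and noise entries of modulus at most $\lambda/4$. It need not have full rank. We write $z$ for the part of $x_k-\hat x$ in the core coordinates.

**Lemma 5.** *Let a core system, $v\in\mathbb R^{n_0}$, $0<\sigma\le1/4$ and $\iota>0$ be given. For the inexact step, assume that $S_\lambda(v)=x^\circ$ and that $x^\circ$ has no zero entry. One can append two unknowns and $2n_0+3$ noise-free equations with unit rows, depending only on $\lambda,x^\circ,v,\sigma,\iota$, so that the following hold.*

1. *The matrix has full column rank and $\widetilde\sigma_{\min}(A)\ge\sigma$. The solution $\hat x$ extends $x^\circ$, and $|\hat x|_{\min}=|x^\circ|_{\min}$.*
2. *In every $\frac12$-greedy run, the core part of $x_k^*$ equals $v$ at $k=1$ for the exact step, and at $k=2$ for the inexact step. In the latter case $x_2=\hat x$.*
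3. *Afterwards, while only core rows are selected, the appended rows have absolute residuals at most $\sigma\|z\|_\infty+\iota$.*

*Proof.* For large $H$, put

$$\bar v=(v,H+\lambda,0),\qquad\hat x=(x^\circ,H+\nu,0),\qquad\nu=\frac{\langle v,S_\lambda(v)-x^\circ\rangle}{H+\lambda}.$$

Append the row $a_0=\bar v/\|\bar v\|_2$ and the rows $\sigma e_j\pm\sqrt{1-\sigma^2}\,e_{n_0+2}$ for $1\le j\le n_0+1$. The latter rows contribute to $A^TA$ a diagonal matrix with entries at least $\sigma^2$. This proves claim 1.

Let $H\to\infty$. At $x_0=0$ the row $a_0$ has absolute residual $(1+o(1))H$, and all other rows have at most $H/4+O(1)$. So $a_0$ is selected. By the choice of $\nu$, we have $\langle a_0,S_\lambda(\bar v)-\hat x\rangle=0$. The exact step therefore gives $x_1^*=\bar v$.

For the inexact step, $\nu=0$ and $x_1^*=(1-\varsigma)\bar v$, where

$$\varsigma=\lambda\|\bar v\|_1/\|\bar v\|_2^2=(1+o(1))\lambda/H.$$

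For large $H$ this gives $x_1-\hat x=-\varsigma\bar v$. Now $a_0$ has absolute residual $\lambda+o(1)$, and all other rows have at most $\lambda/4+o(1)$. So $a_0$ is selected again, and $x_2^*=\bar v$. This proves claim 2.

Core steps leave the errors in the appended coordinates at $-\nu$ and $0$. The row $a_0$ then has absolute residual at most $\|v\|_1\|z\|_\infty/H+|\nu|$. Since $\nu\to0$, claim 3 follows. ∎

### B.2 The construction

The core consists of pairs of nearly opposite rows, used one pair after another. Alternating within a pair doubles its residual. The surplus pushes a coordinate into the interval where $S_\lambda$ vanishes, and the error in that coordinate raises the residuals of all later pairs. Each stage gains a factor $1+\epsilon$ in the residual and lasts about $1-3\epsilon$ times as long as the previous one.

By scaling, assume $\delta=2$. Put

$$\alpha=1+\epsilon,\qquad\beta=\frac{1-4\epsilon}{1-2\epsilon},\qquad g_j=\alpha^{j-1}.$$

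As $\epsilon\to0$, the ratio $\log\alpha/\log(\alpha/\beta)$ tends to $1/3$. Fix a sufficiently small $\epsilon>0$ for which it exceeds $\theta$. Let $N$ be the least integer with $g_{N-1}\ge6\lambda^\theta$, and put

$$\eta^2=\epsilon^3/N,\qquad\chi=\epsilon^3/K,\qquad\ell_j=2\lambda\beta^{j-1}/\eta.$$

Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$. We take $\lambda$ large in terms of $\epsilon$ and $\theta$. Then $N$ has order $\log\lambda$, and for some $c_\theta>0$,

$$\ell_N/g_N\ge\lambda^{c_\theta}.\tag{13}$$

The core has the following coordinates.

| Basis vector | Range of $l$ | Entry of $x^\circ$ |
|---|---|---|
| $e_l^P$ | $1\le l\le N$ | $-g_l/\eta$ |
| $e_l^Q$ | $0\le l\le N$ | $-\epsilon^2g_l/\eta$ |
| $e_l^O$ | $0\le l\le N$ | $-10g_N$ |

Let $v=x^\circ-\lambda\mathbf 1$. Suppose that a coordinate has solution entry $-h$, and that its entry of $x_k^*$ exceeds its entry of $v$ by $u$. We call $u$ its *offset*. The error in this coordinate is

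$$\min\{u,h\}+(u-h-2\lambda)_+.\tag{14}$$

This is a nondecreasing, $1$-Lipschitz function of $u$. Write $P_l=\eta\langle e_l^P,z\rangle$ and $Q_l=\eta\langle e_l^Q,z\rangle$.

Define $d_0=-(\eta/K)e_0^Q$ and, for $1\le j\le N$,

$$d_j=\eta\Big(\epsilon\sum_{1\le l<j}e_l^P-(\tfrac12-\epsilon)e_j^P+e_{j-1}^Q-\beta e_j^Q\Big).$$

Put $\mu_j=\|d_j\|_2^2$. Then $\mu_j\le\epsilon^3$ and $\mu_0\le\chi$. *Pair $j$* consists of the two rows $d_j\pm\sqrt{1-\mu_j}\,e_j^O$. Choose the noise so that their residuals are $s_j\pm o_j$, where

$$s_j=1+\langle d_j,z\rangle,\qquad o_j=\sqrt{1-\mu_j}\,\langle e_j^O,z\rangle\qquad(j\ge1),$$

$$s_0=\tfrac12+3\epsilon^2-Q_0/K,\qquad o_0=\tfrac12+3\epsilon^2+\sqrt{1-\mu_0}\,\langle e_0^O,z\rangle.$$

All noise entries have modulus at most $1+6\epsilon^2\le1.1$. The larger absolute residual in pair $j$ is $r_j=|s_j|+|o_j|$.

Apply Lemma 5 with $\sigma=\eta/4$ and $\iota=1/8$. Then $m,n,\widetilde\kappa=O_\epsilon(N)$ and $|\hat x|_{\min}=\sqrt{\epsilon N}/\alpha\ge2$. The dimensions and $\hat x$ are independent of $K$.

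### B.3 The trajectory

Consider any $\chi$-greedy run. We show that from $x_2=\hat x$ onwards it passes through stages $0,1,\dots,N-1$, where stage $j$ is a block of consecutive steps on pair $j$.

The estimates below give, inductively over the steps of stage $j$,

$$\eta\|z\|_\infty\le g_{\max\{j,1\}}\le r_{j+1}.$$

By Lemma 5, the appended rows are therefore never selected during these stages. The estimates also bound the errors in the coordinates $e_l^O$ by $3g_N$, so (14) is linear in those coordinates.

**Steps within a pair.** Suppose that $s_j>0$ and $|o_j|\le s_j$, and that a row of pair $j$ with residual $r_j$ is selected. By (14), the new values satisfy

$$s_j-\mu_jr_j\le s_j'\le s_j,\qquad|o_j'|=s_j-\mu_jr_j.$$

Consequently,

$$0<|o_j'|\le s_j',\qquad r_j'+\mu_jr_j=s_j+s_j',\qquad0\le2s_j'-r_j'\le\mu_jr_j.\tag{15}$$

The smaller residual $2s_j'-r_j'$ is too small to be selected. When a pair $j\ge1$ is first used, its two residuals are equal. For pair $0$, the smaller one is initially zero. Thus (15) applies throughout each stage.

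Let $L_j$ be the sum of the step lengths taken so far on pair $j$, with $L_{N+1}=0$. Put $\beta_0=1/K$ and $\beta_l=\beta$ for $l\ge1$. The offsets in the coordinates $e_l^P$ and $e_l^Q$ are, respectively,

$$\eta\Big((\tfrac12-\epsilon)L_l-\epsilon\sum_{j>l}L_j\Big)\qquad\text{and}\qquad\eta(\beta_lL_l-L_{l+1}).\tag{16}$$

**Stage 0.** Here $Q_0$ is nondecreasing, starts from zero, and

$$r_0=1+6\epsilon^2-2Q_0/K+O(\chi),\qquad r_1=1+Q_0,\qquad r_l=1\quad(l\ge2).$$

While $Q_0\le\epsilon^2$, only pair $0$ can be selected. After that, only pairs $0$ and $1$ can be selected.

Put $Q^*=6\epsilon^2/(1+2/K)\in[2\epsilon^2,6\epsilon^2]$. Selecting pair $0$ requires $Q_0\le Q^*+O(\chi)$, and it raises $Q_0$ by $O(\chi)$. Selecting pair $1$ requires $Q_0\ge Q^*-O(\chi)$. All step lengths lie in $[1/2,2]$. So the stage ends with a selection of pair $1$, at which time $Q_0=Q^*+O(\chi)$. By (14) and (16), at that time

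$$L_0=K(\ell_1+Q^*/\eta^2)+O(N),\qquad L_0\ge K\ell_1.\tag{17}$$

The successive step lengths in this stage do not depend on the run. Hence the duration of the stage is determined up to $O(N)$ steps. It lies between $K\lambda$ and $O_\epsilon(K\lambda\sqrt N)$.

**Stage $j$, for $1\le j<N$.** We prove by induction that the following hold at the start of the stage.

- **(H1)** $P_l=g_l$ for $1\le l<j$, and $\epsilon^2g_{j-1}\le Q_{j-1}\le7\epsilon^2g_j$.
- **(H2)** $r_{j-1}\le(1+6\epsilon^2)g_j$, and $r_l\le g_j$ for $l\le j-2$.
- **(H3)** $0\le L_l-\beta_{l-1}L_{l-1}\le g_l/\eta^2$ for $1\le l<j$.

For $j=1$ they follow from the analysis of stage $0$. By (H3) and (17),

$$\ell_l\le L_l\le\ell_l+O_\epsilon(Ng_l)\qquad(1\le l<j).\tag{18}$$

Note that $1+\epsilon\sum_{1\le l<j}g_l=g_j$. During the stage, the $P_l$ with $l<j$ cannot increase, and $P_j,Q_j\ge0$. Thus $0<s_j\le g_j+Q_{j-1}$, and so $Q_{j-1}>-g_j$. By (16), the upper bounds in (H3) and (18) therefore hold for $l=j$ throughout the stage.

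Since $\epsilon\beta/(1-\beta)=\frac12-2\epsilon$, the offset of $e_l^P$ for $l<j$ stays at least

$$\eta\big(\epsilon\ell_l-O_\epsilon(Ng_N)\big)\ge g_l/\eta,$$

where we used (13). Hence $P_l=g_l$ persists.

The offsets of $e_j^P$ and $e_j^Q$ are at most $\eta\beta L_j<2\lambda$. So $P_j$ and $Q_j$ rise from zero to $g_j$ and $\epsilon^2g_j$, and they have these values once $L_j\ge3g_j/\eta^2$. Throughout the stage,

$$\begin{aligned}s_j&=g_j-(\tfrac12-\epsilon)P_j+Q_{j-1}-\beta Q_j,\\ r_{j+1}&=g_j+\epsilon P_j+Q_j,\\ r_l&=g_j+\epsilon P_j\qquad(l\ge j+2).\end{aligned}$$

The residuals of the pairs $l\le j-2$ do not change. The change in $r_{j-1}$ is at most the decrease in $Q_{j-1}$. Every step has length between $g_j/2$ and $3g_j$, so the stage is finite.

After the first step, (15) gives

$$r_j\ge(1+2\epsilon-O(\epsilon^2))g_j+2Q_{j-1}.$$

While $Q_{j-1}\ge0$, all other pairs have absolute residuals at most $(1+\epsilon+O(\epsilon^2))g_j$. The stage therefore continues until $Q_{j-1}<0$.

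From then on $L_j>\beta_{j-1}L_{j-1}\ge\ell_j$. Consequently,

$$r_{j+1}=g_{j+1}+\epsilon^2g_j,\qquad r_j\le(1+2\epsilon)g_j+2Q_{j-1}.$$

Every selected row must now have absolute residual greater than $g_{j+1}$. A further step on pair $j$ thus requires $Q_{j-1}>-\epsilon g_j/2$. One step lowers $Q_{j-1}$ by at most $3\epsilon^3g_j$. Hence, up to and including the end of the stage,

$$r_{j-1}\le(1+\epsilon/2+O(\epsilon^2))g_j\le g_{j+1}.$$

So only pairs $j$ and $j+1$ can be selected, and the stage ends with a selection of pair $j+1$. At that time $r_j\le r_{j+1}/(1-\chi)\le(1+6\epsilon^2)g_{j+1}$. This proves (H1)–(H3) for $j+1$.

### B.4 The time of the burst

In stage $j\ge1$, the value $s_j$ equals

$$\bar s_j=(\tfrac12+\epsilon)g_j+\epsilon^2g_{j-1}-\beta\epsilon^2g_j$$

unless $L_j\le3g_j/\eta^2$ or $L_j\ge\beta_{j-1}L_{j-1}-g_j/\eta^2$. These exceptions account for $O_\epsilon(N)$ steps. Summing the middle identity of (15) and using (18), we find that the stage lasts

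$$\frac{(1+\mu_j)\ell_j}{2\bar s_j}+O_\epsilon(N)$$

steps. The starting time of stage $N-1$ is therefore determined up to $O_\epsilon(N^2)$. By (13), that stage lasts much longer than this.

Hence there is an index $k$, with $K\lambda\le k=O_\epsilon(K\lambda\sqrt N)$, that lies in stage $N-1$ for every $\chi$-greedy run. Since the rows have unit length, at this index

$$\|x_k-\hat x\|_2\ge r_N-2\ge g_{N-1}-2\ge4\lambda^\theta.$$

For $C_\theta$ large enough, the assumption on $p$ implies (5), and also $\|b^\delta-b\|\le1.1\,m^{1/p}\le2$. The last display then holds with probability at least $1/2$. Thus $\mathbb E\|x_k-\hat x\|_2\ge2\lambda^\theta\ge\lambda^\theta\delta^{1-\theta}$. ∎

## Appendix C. Proof of Theorem 3

By scaling, assume $\lambda=1$. Let $T$ be the least positive multiple of $4$ with $3/T^2\le\delta$. Put $h=1/T$ and $\omega=\sqrt{h/6+h^2/3}$. In $\mathbb R^6$, take

$$x^\circ=(0,0,0,0,-\tfrac23h,1),\qquad v=(1+h,\,1,\,\tfrac{1+h}2,\,h,\,0,\,2).$$

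Reading the indices $i+1,i+2,i+3$ cyclically in $\{1,2,3,4\}$, define

$$d_i=-e_i+he_{i+1}+\tfrac{1-h}2(e_{i+2}+e_{i+3})+he_5\qquad(1\le i\le4),$$

$$d_5=-e_5-\tfrac12d_1+\omega e_6,\qquad d_6=e_6.$$

The noisy core equations, before row normalization, are

$$\langle d_i,z\rangle=\tfrac53h^2\quad(1\le i\le4),\qquad\langle d_5,z\rangle=\langle d_6,z\rangle=0.$$

As $h\to0$, we have $\|d_i\|_2^2\to3/2$ for $i\le4$, and $\|d_5\|_2^2\to11/8$. For small $h$, the four nonzero noise entries are thus at most $1.4h^2$ after normalization. Their Euclidean norm is at most $3h^2\le\delta$.

Apply Lemma 5 with $\sigma=1/4$ and $\iota=h^2$. This gives a $21\times8$ system with $|\hat x|_{\min}=\frac23h$. Since $h=(1+o(1))\sqrt{\delta/3}$, the system has the stated parameters.

**A periodic orbit.** Starting from $v$, consider the following moves of the core part of $x_k^*$. After each move, the equation used is satisfied, and some coordinate with a nonzero coefficient in that equation lies outside $[-1,1]$. Each move is therefore the unique exact step for its row.

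1. Add $d_1,d_2,d_3,d_4,d_1,\dots$, for a total of $T$ steps. Each addition shifts the first four entries cyclically and raises the fifth by $h$. Adding $d_i$ changes $z$ from $he_i+\frac23he_5$ to $he_{i+1}+\frac23he_5$, so that $\langle d_i,z\rangle=\frac53h^2$. The final point is $v+e_5$.

2. Add $\frac12d_1$. Now $z=\frac12he_2+\frac76he_5$, and again $\langle d_1,z\rangle=\frac53h^2$.

3. Add $d_5$, reaching $v+\omega e_6$. Now $z=he_1+\frac23he_5+\omega e_6$, and $\langle d_5,z\rangle=-h/6-h^2/3+\omega^2=0$.

4. Subtract $\omega d_6$, returning to $v$.

**The orbit is forced.** The limits as $h\to0$ of the absolute normalized residuals are as follows.

| Error $z$ | Unit | Prescribed row | Bound for all other rows |
|---|---|---|---|
| $he_i+\frac23he_5$ | $h$ | row $i$: $\sqrt{2/3}$ | $\frac{11}{12}\sqrt{8/11}$ |
| $\frac12he_2+\frac76he_5$ | $h$ | row $5$: $\frac76\sqrt{8/11}$ | $\frac12\sqrt{2/3}$ |
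| $he_1+\frac23he_5+\omega e_6$ | $\omega$ | row $6$: $1$ | $\frac14$ |

The last column includes the appended rows, by Lemma 5. In the first line, the bound comes from row $5$ with $i=3,4$.

In every line, the ratio of the last column to the prescribed residual is at most $\sqrt{11/12}<0.96$. So for small $h$, every $\frac1{25}$-greedy run follows this orbit from $k=1$ onwards.

The orbit has period $T_0=T+3$, and move 3 is completed at each positive multiple $k$ of $T_0$. At these indices,

$$\|x_k-\hat x\|_2\ge\omega\ge\sqrt{h/6}\ge0.3\,\delta^{1/4}$$

for small $\delta$. This proves the claim for $p=\infty$. Condition (5), with $m=21$ and $\chi=1/25$, gives the claim for finite $p$. ∎
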